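# Generalized Semi-Infinite Programming: Exact discretization of generic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discretization methods for generalized semi-infinite problems (GSIP) replace the index set $Y(x)$ by finitely many points that move continuously with $x$. We ask whether such a discretization can be exact, that is, contain every global solution of the lower level problem for every $x$. Let $x$ range over a box in $\mathbb R^n$, and let the index sets be non-empty, uniformly bounded and satisfy the Mangasarian-Fromovitz condition. We show that for an open and dense set of $C^\infty$ data there is an exact discretization with $n+1$ points in each connected component of $Y(x)$. In general this number cannot be lowered, the points cannot be chosen Lipschitz continuous, and genericity cannot be dropped. If such a generic problem satisfies the linear independence condition at its lower level solutions, its value function is the minimum of $n+1$ continuously differentiable functions on the whole box.

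**Keywords:** Semi-infinite programming, discretization, reduction ansatz, continuous selections, genericity

**Mathematics Subject Classification:** 90C34, 90C31, 58K25, 54C65

## 1 Introduction

We study problems of the form

$$\text{GSIP:}\quad \min\ f(x)\quad\text{s.t.}\quad x\in M=\{x\in X\mid g(x,y)\ge0,\ y\in Y(x)\},$$
$$Y(x)=\{y\in C_0\mid u_l(x,y)\ge 0,\ l\in L\}.$$

Here $X\subset\mathbb R^n$ and $C_0\subset\mathbb R^r$ are compact boxes with non-empty interior, $L$ is finite, $f$ is continuous, and $g,u_l$ are $C^\infty$. The lower level problem $Q(x)$ is to minimize $g(x,\cdot)$ on $Y(x)$. We write $v(x)$ for its value and $S(x)$ for its set of global minimizers.

Still [20, Assumption A3] discretizes GSIP by sets
$$Y^*(x)=\{y_1(x),\dots,y_N(x)\}\subset Y(x),\qquad y_i:X\to\mathbb R^r\ \text{continuous}.$$
This gives a finite problem with feasible set $M^*=\{x\in X\mid g(x,y_i(x))\ge0,\ i=1,\dots,N\}$. In [20] the points move because $Y(x)$ moves, and convergence is obtained by adding more and more of them. But a moving point can also follow a lower level solution. We call $Y^*$ *exact* if
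$$S(x)\subset Y^*(x)\qquad\text{for all }x\in X .$$
Then $v(x)=\min_i g(x,y_i(x))$ and $M^*=M$. Do exact discretizations exist, and how many points do they need?

We prove that, for generic data satisfying the Mangasarian-Fromovitz constraint qualification (MFCQ), $n+1$ points per connected component of $Y(x)$ suffice. This number does not depend on $r$, on $|L|$, or on the number of local minimizers of $Q(x)$. The theorem is an existence statement, and we do not claim an efficient construction.

The classical exact reduction of GSIP is local. It needs regular lower level solutions (cf. [7], [20, Section 2]). Variants of it hold generically at local minimizers and Kuhn-Tucker points of GSIP [6], [11]. If regularity is imposed for every $x$, branches of local minimizers can be continued globally [10]. However, degenerate lower level solutions cannot in general be perturbed away from all of $X$. The resulting local singularities of $v$ and $M$ are studied in [3], [12], [16]. Moving index points are used algorithmically in [8], [22]. For convex semi-infinite problems with a Slater point, $n$ fixed index points reproduce the optimal value [2], though in general not the feasible set. We know of no earlier exact global discretization of generic problems.

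That a generic problem has at most $n+1$ lower level solutions for each *single* $x$ is a familiar transversality count (cf. [19]). Such a count does not settle our question. Solutions split and merge at degenerate points, and they may be permuted along closed paths. For instance, the map from the $k$-sphere onto projective space is two-to-one, but $k+2$ closed or open sets on which it is injective are needed to cover the sphere. Open covers of this kind are studied in [9]. They exist only for locally injective maps, and our main difficulty lies at the points where local injectivity fails.

Section 2 states the theorem and reduces it to a covering problem. Section 3 adapts standard tools of singularity theory to the lower level problem. Section 4 solves the covering problem and is the core of the paper. The proof is completed in Section 5. Section 6 draws two consequences, and Section 7 shows that the result is sharp.

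## 2 Preliminaries

We collect the data in $F=(F_l)_{l\in\{0\}\cup L}$, where $F_0=g$ and $F_l=u_l$. The space $C^\infty(\mathbb R^n\times\mathbb R^r,\mathbb R^{1+|L|})$ carries the metrizable topology of locally uniform convergence of all derivatives. Let $\mathcal F$ be the open set of data satisfying the following assumption.

**A$_{\rm MFCQ}$.** For every $x\in X$ the set $Y(x)$ is non-empty and lies in $\operatorname{int}C_0$. For every $y\in Y(x)$ there is $\eta$ with $D_yu_l(x,y)\eta>0$ for all $l$ such that $u_l(x,y)=0$.

Let $\Gamma$ and $Z$ be the graphs of $Y$ and $S$ over $X$. It is well known that for $F\in\mathcal F$ the function $v$ is continuous, so $Z$ is compact. The number $m$ of connected components of $Y(x)$ is finite and independent of $x$ (see the proof of Lemma 2).

**Theorem 1** *There is an open and dense subset $\mathcal G$ of $\mathcal F$ such that for every $F\in\mathcal G$:*

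(a) *$Z$ is the union of $n+1$ graphs of continuous functions defined on compact subsets of $X$.*

(b) *There is an exact discretization with $m(n+1)$ points.*

*Moreover, there is a degree $p=p(n,r,|L|)$ with the following property. If $F$ is polynomial, then $F+a\in\mathcal G$ for almost every polynomial map $a=a(y)$ of degree at most $p$ with $F+a\in\mathcal F$.*

Let $\Pi:\Sigma\to E$ be a continuous map of compact metric spaces. A *sheet* is a compact subset of $\Sigma$ on which $\Pi$ is injective. A *sheet cover* is a finite indexed family of sheets $C_j$ with union $\Sigma$. Its *counting function* is
$$\nu(t)=|\{j\mid t\in\Pi(C_j)\}|,\qquad t\in E.$$
The sets $\{\nu\ge k\}$ are closed. The sheets of the projection $Z\to X$ are the graphs appearing in (a).

Sheet covers can be pulled back. Let $\Pi':\Sigma'\to E'$ be a second such map. Suppose that $\Psi:\Sigma'\to\Sigma$ is continuous, injective on each fibre of $\Pi'$, and satisfies $\Pi\circ\Psi=\psi\circ\Pi'$ for some $\psi:E'\to E$. Then the sets $\Psi^{-1}(C_j)$ form a sheet cover of $\Sigma'$ with counting function
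$$\nu'\le\nu\circ\psi .\tag{1}$$

The first lemma is a colouring argument of a type familiar from dimension theory (cf. [17]).

**Lemma 1** *Let $K_1,\dots,K_q$ be compact subsets of a metric space, and let no point lie in more than $N$ of them. Then $K_j=K_j^1\cup\dots\cup K_j^N$ with compact sets $K_j^i$ such that $K_1^i,\dots,K_q^i$ are pairwise disjoint for each $i$.*

**Proof.** We use induction, the case $N=0$ being trivial. No point lies in more than $N-1$ of the sets $K_j'=K_j\cap\bigcup_{j'<j}K_{j'}$. Decompose these sets, and enlarge their pieces to open sets $U_j^i$, $i<N$, with pairwise disjoint closures for each fixed $i$. Put $K_j^i=K_j\cap\overline{U_j^i}$ for $i<N$, and $K_j^N=K_j\setminus\bigcup_{i<N}U_j^i$. The sets $K_j^N\subset K_j\setminus K_j'$ are pairwise disjoint. □

**Lemma 2** *Every $\overline F\in\mathcal F$ has an open neighborhood $\mathcal U\subset\mathcal F$ and a number $\delta>0$ with the following property. If $F\in\mathcal U$, and $Z\to X$ has a cover by sheets of diameter at most $\delta$ with $\nu\le n+1$, then (a) and (b) hold for $F$.*

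**Proof.** *A retraction.* By MFCQ and a partition of unity there is a continuous $\eta(x,y)$ on $X\times C_0$ with $D_y\overline u_l\,\eta\ge2$ at all points of $\overline\Gamma$ where $\overline u_l=0$. Put $\phi=\max\{0,-u_l\ (l\in L)\}$. By compactness there are $\varepsilon>0$ and $\mathcal U$ such that the following holds whenever $F\in\mathcal U$, $(x,y)\in X\times C_0$, $\phi(x,y)\le\varepsilon$ and $0\le\theta\le\varepsilon$. The point $y+\theta\eta(x,y)$ has distance at least $\varepsilon$ from the complement of $C_0$, and
$$D_yu_l(x,y+\theta\eta(x,y))\,\eta(x,y)\ge1\qquad\text{if }u_l(x,y)\le\varepsilon .$$
We may assume that the $u_l$ have a common Lipschitz constant on $X\times C_0$ for $F\in\mathcal U$. Then $\phi=O(\delta)$ on the closed $3\delta$-neighborhood of $\Gamma$ in $X\times\mathbb R^r$. On this neighborhood put
$$R(x,y)=y+\phi(x,y)\eta(x,y).$$
Let $\delta$ be small. If $u_l\le\varepsilon$, then $u_l(x,R)\ge u_l+\phi\ge0$. Otherwise $u_l(x,R)\ge\varepsilon-O(\delta)\ge0$. Thus $R(x,y)\in Y(x)$, and $R(x,y)=y$ on $\Gamma$.

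For $z=(x',y')\in\Gamma$ and $x\in X$, divide the segment from $x'$ to $x$ into a fixed number of equal steps of length at most $3\delta$. Starting from $y'$, apply $R$ after each step. This defines a continuous map with
$$P(x;z)\in Y(x),\qquad P(x;(x,y))=y .$$
In particular, $\Gamma$ deformation retracts onto each $\{x\}\times Y(x)$. Applying $R$ to segments shows that points of $\Gamma$ at distance at most $3\delta$ are joined by a path in $\Gamma$. Hence $\Gamma$ has finitely many components, they are path connected, and their number is $m$. Each sheet lies in one component.

*The discretization.* Apply Lemma 1 to the projections of the sheets. This divides $Z$ into $n+1$ families of small sheets, with pairwise disjoint projections within each family. Statement (a) follows. For (b), it suffices to find one continuous selection of $Y$ whose graph contains all sheets $C_j$ of one family that lie in one component of $\Gamma$.

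Fix $z_0$ in that component and $z_j=(x^j,y^j)\in C_j$. The sheet $C_j$ is the graph of a continuous function $s_j$ on a compact set $K_j$. Extend $s_j$ continuously to $X$, with values in the closed $\delta$-ball about $y^j$. Choose pairwise disjoint neighborhoods $U_j$ of the $K_j$, open in $X$ and within distance $2\delta$ of $x^j$.

For $x\in U_j$, follow a fixed path in $\Gamma$ from $z_0$ to $z_j$, and then the retracted segment from $z_j$ to $(x,s_j(x))$. This gives a continuous map $H_j:U_j\times[0,1]\to\Gamma$ with $H_j(x,0)=z_0$, and $H_j(x,1)=(x,s_j(x))$ for $x\in K_j$. Let $\chi_j:X\to[0,1]$ be continuous, supported in $U_j$, and equal to $1$ on $K_j$. The required selection is
$$y(x)=\begin{cases}P\big(x;H_j(x,\chi_j(x))\big),&x\in U_j,\\ P(x;z_0),&x\notin\bigcup_jU_j.\end{cases}\qquad\square$$

## 3 The critical set of a polynomial problem

Let $\mathcal O$ be the ring of analytic, or of $C^\infty$, function germs at a point of $\mathbb R^r$, with maximal ideal $\mathfrak m$. Let $\mathbf e_l$ denote unit vectors. For a germ $h=(h_l)_{l\in I}$ vanishing at that point, define the $\mathcal O$-module
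$$\mathcal N(h)=\mathcal O^I\big/\big\langle \partial h/\partial y_1,\dots,\partial h/\partial y_r,\ h_l\mathbf e_l\ (l\in I)\big\rangle .$$
The next lemma and its proof follow Tougeron's argument that finite determinacy holds in general [21].

**Lemma 3** *There is $\mu\ge1$ such that, for each non-empty $I\subset\{0\}\cup L$, we have $\mathfrak m^\mu\mathcal N(h)=0$ whenever the $\mu$-jet of $h$ lies outside an algebraic set $B_I^\mu$ of codimension at least $n+r+2$.*

**Proof.** We work at the origin. Let $B_I^\mu$ be defined by $\dim\mathcal N(h)/\mathfrak m^\mu\mathcal N(h)\ge\mu$. This is a rank condition on the $\mu$-jet. By Nakayama's lemma it fails if and only if $\dim\mathcal N(h)<\mu$, and in that case $\mathfrak m^\mu\mathcal N(h)=0$. Hence, for $\mu'>\mu$, the set $B_I^{\mu'}$ lies in the preimage of $B_I^\mu$. It suffices to show over $\mathbb C$ that the codimensions are unbounded.

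Given a polynomial $h$, put $h_l^b=h_l+\sum_ib_{li}y_i^{\mu+1}$. For each $J\subset I$, the map $(b,y)\mapsto h^b_J(y)$ is a submersion where $y\neq0$. By Sard's theorem, for almost all $b$ the components of $h^b$ vanishing at any $y\ne0$ have independent gradients there. So the matrix $(D_yh^b\mid\operatorname{diag}h^b)$ has full row rank for $y\ne0$. Its maximal minors annihilate $\mathcal N(h^b)$, and by the Nullstellensatz their ideal contains a power of $\mathfrak m$. Thus every $\mu$-jet has a representative with $\dim\mathcal N<\infty$.

Apply this to one point of each irreducible component of $B_I^\mu$. For large $\mu'$, the set $B_I^{\mu'}$ meets the irreducible preimage of each component in a proper algebraic subset. So the codimension increases. □

Put $p=(n+2)(\mu+1)$, and let $\mathcal A$ be the space of polynomial maps $a:\mathbb R^r\to\mathbb R^{1+|L|}$ of degree at most $p$. By Hermite interpolation, its elements have arbitrary $\mu$-jets at any $n+2$ distinct points. We fix a polynomial $F$ and write
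$$T=\mathbb R^n\times\mathcal A,\qquad d=\dim T,\qquad G(t,y)=F(x,y)+a(y)\quad\text{for }t=(x,a).$$
For $z=(t,y)$ let $I(z)=\{l\mid G_l(z)=0\}$. The *critical set* is
$$\Sigma=\{z\in T\times C_0\mid G_0(z)=0,\ G_l(z)\ge0\ (l\in L),\ \ D_yG_l(z),\ l\in I(z),\text{ are linearly dependent}\}.$$
It is closed and semialgebraic. Put $\Pi(t,y)=t$ and $\Sigma_E=\Sigma\cap\Pi^{-1}(E)$. If $F+a\in\mathcal F$, and $v,S$ refer to these data, the F. John condition gives
$$y\in S(x)\quad\Longrightarrow\quad\big((x,a-v(x)\mathbf e_0),y\big)\in\Sigma .\tag{2}$$
For $z=(t,y)\in\Sigma$, let $\mathcal N_z$ be the module $\mathcal N$ of the germ of $G_{I(z)}(t,\cdot)$ at $y$.

**Lemma 4** *We have $\dim\Pi(\Sigma)\le d-1$. There is a closed semialgebraic set $B\subset T$ with $\dim B\le d-n-2$ such that, for $t\notin B$, the fibre $\Sigma_t=\{z_1,\dots,z_q\}$ has at most $n+1$ points and the natural map*
$$\mathcal A\to\mathcal N_{z_1}\oplus\dots\oplus\mathcal N_{z_q}\quad\text{is surjective.}\tag{3}$$

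**Proof.** For each $I$, the conditions $G_I=0$ and $\operatorname{rank}D_yG_I<|I|$ have codimension at least $r+1$ in the space of $1$-jets. Imposed at $k\le n+2$ given distinct points, they have codimension at least $k(r+1)$ in $T$. Letting the points vary, we see that the $t$ with at least $k$ points in $\Sigma_t$ form a set of codimension at least $k$. We use this for $k=1$ and $k=n+2$.

Likewise, the $t$ for which some $G_I(t,\cdot)$ has a jet in $B_I^\mu$ at some point form a set of codimension at least $n+2$. Let $B$ be the closure of the union of the two exceptional sets. For $t\notin B$ we have $\mathfrak m^\mu\mathcal N_{z_j}=0$, so (3) follows by interpolation. □

We call a smooth vector field $\zeta=(\eta(t),\xi(t,y))$ on an open subset of $T\times\operatorname{int}C_0$ *admissible* if, with smooth functions $\lambda_l$,
$$D_tG_l\,\eta+D_yG_l\,\xi=\lambda_lG_l\qquad\text{for all }l .\tag{4}$$
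Near a point $z$ this is a condition only for $l\in I(z)$. The flow of an admissible field maps fibres of $\Pi$ to fibres by local diffeomorphisms, and it multiplies each $G_l$ by a positive function. It therefore preserves $\Sigma$.

Such fields come from the *preparation theorem* [14], which holds for analytic and for $C^\infty$ germs: if $\mathcal M$ is a finitely generated module over the germs in $(t,y)$ and $\mathcal M/\mathfrak m_t\mathcal M$ has finite dimension, then $\mathcal M$ is finitely generated over the germs in $t$. Here $\mathfrak m_t$ is the maximal ideal of the latter ring. By Nakayama's lemma, any elements whose classes span $\mathcal M/\mathfrak m_t\mathcal M$ are then generators.

Let $T^\circ$ be the open set of all $t\notin B$ for which no $y\in\partial C_0$ satisfies $G_l(t,y)\ge0$ for all $l\in L$. The next lemma says that the branches of $\Sigma$ over a point of $T^\circ$ can be moved independently. It is an analogue of Mather's general position property of stable maps [15].

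**Lemma 5** *Let $\overline t\in T^\circ$ and $\Sigma_{\overline t}=\{z_1,\dots,z_q\}$. There are subspaces $T_j\subset T$ and analytic maps $\varphi_j(t,w)\in T$, $\Phi_j(z,w)\in T\times\mathbb R^r$, defined for $t$ near $\overline t$, $z$ near $z_j$ and small $w\in T_j$, such that:*

(i) *$\Phi_j(\cdot,w)$ is injective and maps $\Sigma$ into $\Sigma$, $\Phi_j(z,0)=z$, and $\Pi(\Phi_j(z,w))=\varphi_j(\Pi(z),w)$.*

(ii) *$\Omega(t,w_1,\dots,w_q)=(\varphi_j(t,w_j))_{j=1}^q\in T^q$ is a submersion at $(\overline t,0)$.*

**Proof.** Put $I=I(z_j)$. Let $\kappa_j:T\to\mathcal N_{z_j}$ send $w$ to the class of $D_tG_I(\overline t,\cdot)w$, and put $T_j=\ker\kappa_j$. Choose $a^1,\dots,a^k\in\mathcal A$ whose classes form a basis of $\mathcal N_{z_j}$. Apply the preparation theorem to the module defined like $\mathcal N_{z_j}$, but with analytic germs in $(t,y)$. For $w\in T_j$ we obtain
$$D_tG_l\,w+\sum_ib_i(t)a_l^i(y)+D_yG_l\,\xi=\lambda_lG_l,\qquad l\in I .$$
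Setting $t=\overline t$ and taking classes gives $b_i(\overline t)=0$. So $\eta=w+\sum_ib_i(t)(0,a^i)$ and $\xi$ form an admissible field with $\eta(\overline t)=w$. Choose these fields linearly in $w$. Let $\Phi_j(\cdot,w)$ and $\varphi_j(\cdot,w)$ be the time-one maps of $(\eta,\xi)$ and $\eta$. This proves (i).

The derivative of $\Omega$ at $(\overline t,0)$ is $(\dot t,\dot w)\mapsto(\dot t+\dot w_j)_j$. It is surjective because $T\to\bigoplus_jT/T_j$ is surjective by (3). □

## 4 Covering the critical set by sheets

In this section *definable* means globally subanalytic [4]. This class contains the semialgebraic sets and the graphs of analytic maps restricted to compact boxes. It is closed under Boolean operations and projections. Definable maps do not raise dimension. The set over which the fibres of a definable map have dimension $k$ is definable, and its preimage has dimension larger by $k$. A negative upper bound on a dimension means that the set is empty.

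Consider a cover of a compact set $\Lambda\subset\Sigma_E$ by definable sheets, where $E$ is compact and definable. We call it *$c$-regular* if
$$\dim\{t\in E\mid\nu(t)\ge k\}\le c-k\qquad\text{for all }k\ge0 .\tag{5}$$
A *splitting* replaces one sheet $C$ by two sheets with union $C$, one of which may be empty. A *merging* is the inverse operation.

**Lemma 6** *Let a $c$-regular cover be given, $c\ge0$.*

(a) *Finitely many splittings lead, through $c$-regular covers, to a cover by arbitrarily small sheets.*

(b) *Finitely many splittings and mergings lead, through $c$-regular covers, to a cover with at most $c$ non-empty sheets.*

**Proof.** (a) Split one sheet into its parts over the two closed sides of a coordinate hyperplane $H=\{t_i=\beta\}$ of $T$. The new counting function satisfies
$$\{\nu'\ge k\}\subset\{\nu\ge k\}\cup(\{\nu\ge k-1\}\cap H),\qquad k\ge1.$$
For all but finitely many $\beta$, this gives (5) for $\nu'$. Repeated cuts make the projections arbitrarily small. On each original sheet $\Pi$ has a uniformly continuous inverse, so the sheets become small too.

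(b) We have $\nu\le c$. By Lemma 1, the projection of each sheet $C_j$ is covered by open sets $U_j^1,\dots,U_j^c$ such that, for fixed $i$, the sets $U_j^i$ are pairwise disjoint. By (a) we can split until every piece of $C_j$ projects into some $U_j^i$. Give the piece one such colour $i$. Two points in pieces of the same colour with the same projection belong to the same $C_j$, and so coincide. Hence the pieces of each colour can be merged one by one. Merging does not increase $\nu$. □

**Theorem 2** *For every compact semialgebraic set $W\subset T^\circ$, the set $\Sigma_W$ has a $d$-regular cover by arbitrarily small sheets.*

**Proof.** By Lemma 6(a), it suffices to find one $d$-regular cover.

*Step 1: Triangulation.* Choose a compact semialgebraic neighborhood $W'\subset T^\circ$ of $W$. By semialgebraic triviality and triangulation [1, Chapter 9], we can identify $W'$ semialgebraically with a finite simplicial complex such that $W$ and $\partial W'$ are subcomplexes and $\Sigma$ is a trivial finite covering over each open simplex. Sums of points of $W'$ will refer to barycentric coordinates.

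Every continuous section $s$ of $\Sigma$ over an open simplex extends continuously to the closed simplex. Indeed, its set of limit values at a boundary point is a nested intersection of compact connected sets and lies in a finite fibre, so it is a single point. On each open face the extension is one of the sections over that face.

This gives a *lifting rule*. Let $\psi$ be a continuous definable map on a subset of $W'$, possibly depending on parameters, such that $\psi(t)$ lies in the smallest closed simplex containing $t$. Then $s(t)\mapsto s(\psi(t))$ is a well-defined definable lift of $\psi$ to $\Sigma$. It is continuous, because it is continuous on each of the finitely many lifted closed simplices. If $t$ and $\psi(t)$ lie in the same open simplex, it maps $\Sigma_t$ bijectively onto $\Sigma_{\psi(t)}$.

*Step 2: Dual cells.* Let $\sigma$ be a simplex with a vertex in $W$. Its barycentre $b$ lies in $\operatorname{int}W'$. The dual cell $\sigma^*$ is the set of points whose largest barycentric coordinate is attained at every vertex of $\sigma$. It has dimension at most $c=d-\dim\sigma$. It is the cone with apex $b$ over $\partial\sigma^*=\bigcup_{\sigma'\supsetneq\sigma}\sigma'^*$, so its points are $b+\theta(t-b)$ with $t\in\partial\sigma^*$, $\theta\in[0,1]$. (For $c=0$ it is $\{b\}$.)

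Let $V_\sigma$ be the direction space of $\sigma$. The map $(t,w_0)\mapsto t+w_0$ identifies a neighborhood of $(b,0)$ in $\sigma^*\times V_\sigma$ with a neighborhood of $b$ in $T$. Let $\operatorname{pr}$ be the resulting local projection onto $\sigma^*$. The translations by $w_0$, the map $\operatorname{pr}$, and the radial maps with $\theta>0$ all keep each point in its open simplex.

We treat these simplices in order of decreasing dimension. We construct a sheet cover over the union of their dual cells that is $(d-\dim\sigma)$-regular over each $\sigma^*$. The dual cells of the vertices in $W$ cover $W$, so this proves the theorem.

For $c=0$ the fibre over $b$ is empty by Lemma 4. Let $c\ge1$. The cell $\sigma^*$ meets the cells already treated exactly in $\partial\sigma^*$, and there the cover is $(c-1)$-regular. Let $\Sigma_b=\{z_1,\dots,z_q\}$. Lifting the radial maps shows that $\Sigma_{\sigma^*}$ is a disjoint union of compact cones $\Sigma^j$, with apex $z_j$ and base $\Lambda_j\subset\Sigma_{\partial\sigma^*}$. A base may be empty.

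Fix $\theta^*>0$ so small that the local product structure and Lemma 5, with $\overline t=b$, apply on a neighborhood of $\{\theta\le\theta^*\}\subset\sigma^*$ and of the part of $\Sigma$ over it.

*Step 3: Covering one cone.* The traces of the existing sheets on $\Lambda_j$ form a $(c-1)$-regular cover $\mathcal C_0$. Let $\mathcal C_0,\dots,\mathcal C_h$ be a sequence of covers given by Lemma 6(b). Using trivial splittings $C=C\cup\emptyset$, we arrange that every member of $\mathcal C_0$ is replaced at some stage. Choose levels
$$1=\theta_0>\theta^*>\theta_1>\dots>\theta_h>\theta_{h+1}=0 .$$
If a member $C$ first appears in $\mathcal C_i$ and last appears in $\mathcal C_{i'}$, take the image of $C\times[\theta_{i'+1},\theta_i]$ in the cone as a sheet. Add the sheet $\{z_j\}$. This is a sheet cover of $\Sigma^j$, with counting function $\nu_j$. It is $c$-regular:

- Between two consecutive levels it is the product of a $(c-1)$-regular cover with an interval.
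- At a level $\theta_i$, $1\le i\le h$, the function $\nu_j$ exceeds the counting function of the finer of $\mathcal C_{i-1},\mathcal C_i$ by at most $1$. So there $\dim\{\nu_j\ge k\}\le(c-1)-(k-1)=c-k$ for $k\ge1$.
- At the apex, $\nu_j(b)\le(c-1)+1=c$.

On $\{\theta\ge\theta^*\}$, the sum $\sum_j\nu_j$ is the radial extension of the old counting function, so it satisfies (5). It remains to obtain (5) for the sum on $O=\{\theta<\theta^*\}$.

*Step 4: General position of the cones.* Put $\rho=\max\{0,\theta^*-\theta\}$. For small
$$w=(w_0,w_1,\dots,w_q)\in V:=V_\sigma\times T_1\times\dots\times T_q$$
define $\psi_j:\sigma^*\to\sigma^*$ by
$$\psi_j(t)=\operatorname{pr}\,\varphi_j\big(t+\rho(t)w_0,\ \rho(t)w_j\big)\quad\text{on }O,\qquad\psi_j(t)=t\quad\text{elsewhere}.$$
By the lifting rule and Lemma 5(i), $\psi_j$ has a continuous definable lift $\Psi_j:\Sigma^j\to\Sigma_{\sigma^*}$. This lift is injective on fibres and is the identity over the complement of $O$. It tends uniformly to the identity as $w\to0$, so for small $w$ it maps $\Sigma^j$ into itself. Pull back the cover of $\Sigma^j$ by $\Psi_j$. By (1), the total counting function is at most $\sum_j\nu_j\circ\psi_j$.

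Fix $k_1,\dots,k_q\ge0$ with sum $k$. The set $E_j=\operatorname{pr}^{-1}\{\nu_j\ge k_j\}$ has codimension at least $k_j$ in $T$. Since $\Omega$ is a submersion,
$$\dim\Omega^{-1}(E_1\times\dots\times E_q)\le d+\sum_j\dim T_j-k=c+\dim V-k .$$
The map $(t,w)\mapsto(t+\rho(t)w_0,\rho(t)w_1,\dots,\rho(t)w_q)$ is definable, and it is injective for $t\in O$. Therefore
$$\dim\{(t,w)\mid t\in O,\ w\text{ small},\ \nu_j(\psi_j(t))\ge k_j\text{ for all }j\}\le c+\dim V-k .$$
For all $w$ outside a set of dimension less than $\dim V$, the corresponding set of $t$ has dimension at most $c-k$. Only finitely many tuples $(k_j)$ matter. Hence there are arbitrarily small $w$ for which the total cover of $\Sigma_{\sigma^*}$ is $c$-regular.

*Step 5: Gluing.* For an old sheet $C$, the traces $C\cap\Lambda_j$ have pairwise disjoint projections. Their prolongations in Step 3 stop before the apex, so these also have pairwise disjoint compact projections. This remains true after Step 4 if $w$ is small. The union of $C$ with these prolongations is therefore a sheet, and we replace $C$ by it. All other new sheets lie over $\sigma^*\setminus\partial\sigma^*$, and we add them to the cover. The counting function is unchanged on the cells already treated and satisfies (5) on $\sigma^*$. This completes the induction. □

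## 5 Exact discretization of generic GSIP

**Proof of Theorem 1.** Let $\mathcal G$ be the interior of the set of data in $\mathcal F$ that satisfy (a) and (b). Polynomials are dense in $C^\infty$, so it suffices to prove the last assertion of the theorem. Let $F$ be polynomial.

*Choice of the perturbation.* If $E\subset T$ is definable and $\dim E\le d-n-2$, then
$$\widehat E=\{a\in\mathcal A\mid(x,a-\beta\mathbf e_0)\in E\text{ for some }x,\beta\}$$
has dimension at most $d-n-1=\dim\mathcal A-1$. It is thus a null set. This applies to the set $B$ of Lemma 4.

Let $a^0\notin\widehat B$ with $F+a^0\in\mathcal F$. It is enough to show that $F+a\in\mathcal G$ for almost all $a$ near $a^0$. Take $\mathcal U$ and $\delta$ from Lemma 2 for $F+a^0$. Choose $\beta_0$ with $|F_0+a_0^0|<\beta_0$ on $X\times C_0$, and put
$$K(a)=\{(x,a-\beta\mathbf e_0)\mid x\in X,\ |\beta|\le\beta_0\}.$$
Then $K(a^0)$ has a compact semialgebraic neighborhood $W\subset T^\circ$. Theorem 2 gives a $d$-regular cover of $\Sigma_W$ by sheets of diameter less than $\delta/2$. The closed set $E=\{\nu\ge n+2\}$ has dimension at most $d-n-2$.

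Fix $a\notin\widehat E$ so close to $a^0$ that $F+a\in\mathcal U$, $|F_0+a_0|<\beta_0$ on $X\times C_0$, and $K:=K(a)\subset\operatorname{int}W$. Then
$$\nu\le n+1\quad\text{on a neighborhood of }K.\tag{6}$$

*Stability.* We use the homotopy method of Thom and Mather [15]. Suppose that $F+a\notin\mathcal G$. Then there are smooth $F^i\to F$ such that $F^i+a\in\mathcal U$ violates (a) or (b).

After passing to a subsequence, these data lie on a smooth curve (the special curve lemma, cf. [13]). Indeed, put $\tau_i=2^{-i}$, and take smooth functions $\chi_i$ with disjoint compact supports in $(0,\infty)$ and $\chi_i(\tau_i)=1$. If the subsequence converges fast enough, then
$$\widetilde F(\tau,\cdot)=F+\sum_i\chi_i(\tau)(F^i-F)$$
converges in $C^\infty$. Define $\widetilde G$, $\widetilde\Sigma$ and admissibility as in Section 3, with parameter $(\tau,t)$ in place of $t$.

Let $\overline t\in K$ and $\Sigma_{\overline t}=\{z_1,\dots,z_q\}$. Form the modules corresponding to the $\mathcal N_{z_j}$ with $\widetilde G$ and with $C^\infty$ germs in $(\tau,t,y)$. By the preparation theorem, their direct sum is finitely generated over the germs in $(\tau,t)$. By (3) and Nakayama's lemma, a basis $(a^k)$ of $\mathcal A$ generates it. Hence there are germs $b_k(\tau,t)$, common to all $j$, and germs $\xi,\lambda_l$ at each $(0,z_j)$ with
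$$D_\tau\widetilde G_l+\sum_kb_k(\tau,t)a_l^k(y)+D_y\widetilde G_l\,\xi=\lambda_l\widetilde G_l,\qquad l\in I(z_j).$$
This gives an admissible field with $\tau$-component $1$ on a set $U\times U'$. Here $U$ is a neighborhood of $(0,\overline t)$, and $U'$ is a union of disjoint balls about the $y$-components of the $z_j$. Since $\widetilde\Sigma$ is closed and $C_0$ is compact, we may shrink $U$ so that $U\times U'$ contains all of $\widetilde\Sigma$ over $U$.

Condition (4) is linear. So a partition of unity in the variables $(\tau,t)$ combines finitely many of these fields into an admissible field with $\tau$-component $1$ near the compact set $\{0\}\times\Sigma_K$.

Let $Z^i$ and $v^i$ belong to $F^i+a$. As in (2), the map
$$(x,y)\mapsto\big(\tau_i,(x,a-v^i(x)\mathbf e_0),y\big)$$
embeds $Z^i$ into $\widetilde\Sigma$. For large $i$ the image lies over $\{\tau_i\}\times K$, and hence in any prescribed neighborhood of $\{0\}\times\Sigma_K$. Follow the flow of the field for time $-\tau_i$. We obtain a continuous injection $Z^i\to\Sigma_W$ that maps fibres into fibres, and the flow moves points by $O(\tau_i)$ only.

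Pull back the cover of $\Sigma_W$. By (1) and (6), for large $i$ we get a cover of $Z^i$ by sheets of diameter at most $\delta$ with counting function at most $n+1$. By Lemma 2, $F^i+a$ satisfies (a) and (b). This is a contradiction. □

**Remark 1** The perturbations $a(y)$ do not involve $x$. Therefore $\mathcal G$ is also relatively open and dense among the standard semi-infinite problems in $\mathcal F$, where $u_l=u_l(y)$. The same holds among those for which, in addition, $g$ is affine in $x$.

## 6 Exchange methods and global reduction

In the exchange method [20, Algorithm 2], one solves a discretized problem globally and computes $y^k\in S(x^k)$ at its solution $x^k$. If $g(x^k,y^k)<0$, one adds a continuous selection of $Y$ through $(x^k,y^k)$. The choice of this selection is left open.

**Corollary 1** *Let $F\in\mathcal G$ and $M\neq\emptyset$. There is a list of $m(n+1)$ selections from which this choice can always be made. With this choice, for every continuous $f$, the method stops at a global solution of GSIP after at most $m(n+1)$ additions.*

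**Proof.** Take an exact discretization. One of its members passes through $(x^k,y^k)$. If $g(x^k,y^k)<0$, its constraint is violated at $x^k$, so it has not been added before. Otherwise $x^k\in M$, and $x^k$ minimizes $f$ on a superset of $M$. □

The functions $g(x,y_i(x))$ are only known to be continuous. Differentiable constraints can be obtained under the linear independence constraint qualification (LICQ), which requires the active gradients $D_yu_l$ to be independent. If LICQ holds at $(x,y)\in Z$, the Kuhn-Tucker multiplier $\gamma$ of $Q(x)$ at $y$ is unique, and we put
$$\ell(x,y)=D_xg(x,y)-\sum_l\gamma_lD_xu_l(x,y).$$

**Theorem 3** *Let $F\in\mathcal G$, and let LICQ hold at all points of $Z$. Then there are $h_0,\dots,h_n\in C^1(\mathbb R^n)$ such that, for all $x\in X$,*
$$v(x)=\min_{0\le i\le n}h_i(x),\qquad\{Dh_i(x)\mid h_i(x)=v(x)\}=\{\ell(x,y)\mid y\in S(x)\}.$$

**Proof.** By LICQ, $\ell$ is continuous on $Z$. We claim that, with a constant $C$,
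$$v(x')\le v(x)+\ell(x,y)(x'-x)+C\|x'-x\|^2,\qquad(x,y)\in Z,\ x'\in X.\tag{7}$$
Near a point of $Z$, complete the active functions $u_l$ to a coordinate system in $y$. Keeping these coordinates fixed gives a smooth $y(x')\in Y(x')$ with $y(x)=y$. By the Kuhn-Tucker condition, the derivative of $g(x',y(x'))$ at $x$ is $\ell(x,y)$. Taylor's formula and compactness of $Z$ give (7) for small $\|x'-x\|$. Enlarging $C$ gives it on all of $X$.

Let $s_i:K_i\to\mathbb R^r$, $i=0,\dots,n$, be the functions in Theorem 1(a). If $K_i$ is empty, take a large constant for $h_i$. Otherwise put $\ell_i(x)=\ell(x,s_i(x))$. Using (7) in both directions gives, for $x,x'\in K_i$,
$$|v(x')-v(x)-\ell_i(x)(x'-x)|\le\big(\|\ell_i(x')-\ell_i(x)\|+C\|x'-x\|\big)\|x'-x\| .$$
The right-hand side is uniformly $o(\|x'-x\|)$. By Whitney's extension theorem [23], there is $\phi_i\in C^1(\mathbb R^n)$ with $\phi_i=v$ and $D\phi_i=\ell_i$ on $K_i$.

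Put $d_i=\operatorname{dist}(\cdot,K_i)$. Applying (7) at a nearest point of $K_i$ gives $v-\phi_i\le\omega(d_i)d_i$ on $X$, with $\omega$ continuous, strictly increasing and $\omega(0)=0$. Let $\widetilde d_i$ be a regularized distance [18, Chapter VI]. It is smooth off $K_i$, has bounded gradient, and satisfies $d_i\le\widetilde d_i\le C'd_i$. Then
$$h_i=\phi_i+\int_0^{3\widetilde d_i}\omega(\theta)\,d\theta$$
is $C^1$, with $h_i=v$ and $Dh_i=\ell_i$ on $K_i$. The integral is at least $2d_i\,\omega(d_i)$, so $h_i>v$ on $X\setminus K_i$. The graphs of the $s_i$ cover $Z$, and both formulas follow. □

Under these assumptions GSIP is thus a finite $C^1$ program on $X$ with the $n+1$ constraints $h_i\ge0$. At each feasible point, its active gradients are exactly the vectors in the F. John condition for GSIP [20, Theorem 1].

## 7 Sharpness

We first show that the number $m(n+1)$ is needed for every index mapping, on an open set of problems. Recall that $m$ does not change under small perturbations in $\mathcal F$ [5].

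**Theorem 4** *Let $u=(u_l)$ satisfy A$_{\rm MFCQ}$. There is $g$ such that, for all data near $(g,u)$, every continuous discretization with $M^*=M$ has at least $m(n+1)$ points.*

**Proof.** Let $\Gamma_1,\dots,\Gamma_m$ be the components of $\Gamma$. By MFCQ, each contains strictly feasible points over every $x\in X$. So we can choose disjoint $n$-simplices $\Delta_j\subset X$ and, for each $j$, disjoint closed balls $Y_{j0},\dots,Y_{jn}$ such that $\Delta_j\times Y_{ji}\subset\Gamma_j$ and all $u_l$ are positive on these sets.

Let $\lambda_{ji}$ be the barycentric coordinates of $\Delta_j$. Let $\beta_{ji}\ge0$ be smooth, supported in $Y_{ji}$, with maximum $1$. Take a smooth $g$ with
$$g(x,y)=1-2(n+1)\sum_{i=0}^n\lambda_{ji}(x)\beta_{ji}(y)\qquad\text{for }x\in\Delta_j .$$
For all nearby data, every $x\in\Delta_j$ is infeasible. Moreover, an index $y$ can be violated at $x$ only if $y\in Y_{ji}$ for some $i$ with $\lambda_{ji}(x)>0$.

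Suppose that $M^*=M$. Then each $x\in\Delta_j$ lies in one of the closed sets $\{x\in\Delta_j\mid Y^*(x)\cap Y_{ji}\neq\emptyset\}$ with $\lambda_{ji}(x)>0$. By the Knaster-Kuratowski-Mazurkiewicz lemma, these $n+1$ sets have a common point. Hence the graphs of $n+1$ different selections meet $\Gamma_j$. For nearby data the graph of the index mapping lies in a union of disjoint open neighborhoods of the $\Gamma_j$. The graph of a selection is connected, so no selection is counted for two values of $j$. □

Next we show that genericity is needed, even for linear semi-infinite problems.

**Example 1** Let $X=[-1,1]^3$, let $Y$ be the unit disc, and let $g(x,y)=x_3+x_1y_1+x_2y_2$. For a unit vector $y$ and $0<\theta<1$, the point $x=\theta(-y,1)$ lies on the boundary of $M$, and $y$ is its only active index. If $M^*=M$, some discretized constraint is active at $x$, so $y\in Y^*(x)$. Letting $\theta\to0$, we find that $Y^*(0)$ contains the unit circle. So no finite continuous discretization reproduces $M$.

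Finally, the selections in Theorem 1 and the derivatives in Theorem 3 cannot be required to be Lipschitz continuous. The obstruction is the well-known swallowtail (cf. [3], [12]).

**Example 2** Let $X=[-1,1]^2$, $Y=[-2,2]$ and $g(x,y)=y^4+x_1y^2+x_2y$. The system $g_y=g_{yy}=g_{yyy}=0$ has a regular solution at the origin. For all nearby data it therefore has a solution $(\overline x,\overline y)$ near $0$. Since $g_{yyyy}>0$, we have $S(\overline x)=\{\overline y\}$, and so $v$ is differentiable at $\overline x$. For $x_\theta=\overline x+(0,\theta)$ and small $\theta>0$,
$$g(x_\theta,\overline y+h)=v(\overline x)+\alpha\theta+\beta\theta h+O(h^4+\theta h^2+\theta^2),\qquad\beta>0,$$
where $\alpha=\partial v(\overline x)/\partial x_2$. Taking $h=-\varepsilon\theta^{1/3}$ with small $\varepsilon>0$ gives
$$v(x_\theta)\le v(\overline x)+\alpha\theta-c\,\theta^{4/3},\qquad c>0.$$
A Lipschitz selection through $(\overline x,\overline y)$ gives the value $v(\overline x)+\alpha\theta+O(\theta^2)$ at $x_\theta$. The same expansion holds for every majorant of $v$ that has a Lipschitz derivative and touches $v$ at $\overline x$. Hence, on an open set of problems, $v$ is reproduced neither by finitely many Lipschitz selections nor as a minimum of finitely many $C^{1,1}$ functions.
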